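# Learning Theory of the Kaczmarz Algorithm without Independence: An Exact Condition on the Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The relaxed Kaczmarz algorithm, or unregularized online least squares, is studied in a separable Hilbert space when the measurement vectors form an arbitrary stationary sequence in the unit ball. No mixing condition is imposed. We assume that the regression function is linear, that the step sizes $\eta_t\le1$ are nonincreasing, and that, given the measurement vectors, the noise is centered and uncorrelated with bounded variance. The iterates converge in mean square for every stationary sequence with a given marginal distribution if and only if
$$\Big(\sum_{t\le T}\eta_t^2\Big)\sum_i\min\Big\{\lambda_i,\ \Big(\sum_{t\le T}\eta_t\Big)^{-1}\Big\}\longrightarrow0,$$
where the $\lambda_i$ are the covariance eigenvalues. This is also the exact condition for independent samples with nondegenerate noise. For log-convex step sizes, the same quantity bounds the mean square sample error up to a constant. When the eigenvalues and step sizes follow power laws and the noise is conditionally independent and sub-Gaussian, convergence is almost sure throughout the resulting range, which extends beyond square summable step sizes.

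**Keywords:** learning theory, relaxed Kaczmarz algorithm, online learning, stationary sequence, reproducing kernel Hilbert space

## 1. Introduction

The method of Kaczmarz (1937) solves a linear system by projecting onto one equation at a time. Strohmer and Vershynin (2009) showed that, for a consistent system, choosing the equations independently at random gives exponential convergence. Noise leaves a persistent error (Needell, 2010), which can be removed by shortening the steps.

**Definition 1** *Let $H$ be a real separable Hilbert space. Given vectors $\psi_t\in H$ with $\|\psi_t\|\le1$, values $y_t\in\mathbb R$ and a fixed $x_1\in H$, the relaxed Kaczmarz algorithm with step sizes $\{\eta_t\}$ is*
$$x_{t+1}=x_t+\eta_t\{y_t-\langle\psi_t,x_t\rangle\}\psi_t.\tag{1}$$

For independent noisy samples with unit measurement vectors in $\mathbb R^d$, Lin and Zhou (2015) proved that (1) converges in mean square exactly when
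$$\lim_{t\to\infty}\eta_t=0\quad\text{and}\quad\sum_{t=1}^\infty\eta_t=\infty.\tag{2}$$
They asked for a similar analysis of online learning with general kernels. In their proof, independence replaces $\psi_t\otimes\psi_t$ by its mean at every step, and the smallest positive eigenvalue of that mean gives a contraction. A kernel of infinite rank has no smallest positive eigenvalue. Inputs taken from a time series or a dynamical system are not independent.

Our first goal is a necessary and sufficient condition when both properties are missing. In the linear model of Section 2, a nonincreasing sequence of step sizes that works for independent noisy samples turns out to work for every stationary sequence with the same marginal distribution.

Our second goal is to bound the effect of the noise in terms of the marginal distribution alone, and to prove almost sure convergence for sub-Gaussian noise without requiring $\sum_t\eta_t^2<\infty$. The main tool is an inequality for the interaction between copies of the algorithm started at different times.

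## 2. Main Results

Throughout, the step sizes are deterministic and
$$1\ge\eta_1\ge\eta_2\ge\cdots>0.\tag{3}$$

**Definition 2** *A stationary sample with marginal $\rho_X$ consists of a strictly stationary sequence $\Psi=\{\psi_t\}$ in the unit ball of $H$, with $\psi_1\sim\rho_X$, and values $y_t=\langle\psi_t,x^*\rangle+\xi_t$. Here $x^*\in H$ is fixed and, for some constant $\sigma>0$,*
$$\mathbb E[\xi_t|\Psi]=0,\qquad\mathbb E[\xi_s\xi_t|\Psi]=0\ \ (s\ne t),\qquad\mathbb E[\xi_t^2|\Psi]\le\sigma^2.$$
*The noise is nondegenerate if $\mathbb E[\xi_t^2|\Psi]\ge\sigma_0^2$ for all $t$ and some constant $\sigma_0>0$.*

Write $A_t=\psi_t\otimes\psi_t$ and $C=\mathbb EA_1$. Assume $C\neq0$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, whose sum is at most one. Set
$$S_T=\sum_{t=1}^T\eta_t,\quad B_T=\sum_{t=1}^T\eta_t^2,\quad n(S)=\sum_i\min\{\lambda_i,1/S\},\quad\Delta_T=B_T\,n(S_T).\tag{4}$$
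The function $n(S)$ decreases to zero, while $Sn(S)$ is nondecreasing.

The target $x^\circ$ is the projection of $x_1$ onto $\{x:\langle\psi_t,x-x^*\rangle=0\text{ for all }t\}$. If $\Psi$ is ergodic, the ergodic theorem shows that the closed span of the $\psi_t$ is almost surely $(\ker C)^\perp$. Then $x^\circ$ is deterministic, and it equals $x^*$ when $C$ is injective.

The first result is proved in Section 4.

**Theorem 3** *Fix $\rho_X$ and step sizes satisfying (3). The following are equivalent.*

*(a) $\mathbb E\|x_T-x^\circ\|^2\to0$ for every stationary sample with marginal $\rho_X$ and every $x_1$.*

*(b) $\mathbb E\|x_T-x^\circ\|^2\to0$ for some $x_1$ and some such sample with independent $\psi_t$ and nondegenerate noise.*

*(c) $\Delta_T\to0$.*

*If $\|\cdot\|$ is replaced by $\|C^{1/2}\cdot\|$, then (a) and (b) are each equivalent to (2).*

To state quantitative bounds, put $\Pi_s^T=(I-\eta_TA_T)\cdots(I-\eta_sA_s)$, with $\Pi_{T+1}^T=I$, and $\zeta_{s,T}=\Pi_{s+1}^T\psi_s$. Iterating (1) splits the error into an initial error and a sample error:
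$$x_{T+1}-x^\circ=\Pi_1^T(x_1-x^\circ)+Y_T,\qquad Y_T=\sum_{s=1}^T\eta_s\xi_s\zeta_{s,T}.\tag{5}$$

**Theorem 4** *Under (3), every stationary sample satisfies, for all $T$,*
$$\mathbb E\|Y_T\|^2\le328\,\sigma^2\Big(\Delta_T\max_{t\le T}\Delta_t\Big)^{1/2}.\tag{6}$$
*If the step sizes are also log-convex, that is, $\eta_{t+1}^2\le\eta_t\eta_{t+2}$ for all $t$, then*
$$\mathbb E\|Y_T\|^2\le72\,\sigma^2\Delta_T.\tag{7}$$

The two bounds are proved in Sections 4 and 5. The remaining results are proved in Section 6.

**Theorem 5** *Consider a stationary sample in which, given $\Psi$, the $\xi_t$ are independent and $\mathbb E[e^{u\xi_t}|\Psi]\le e^{\sigma^2u^2/2}$ for all real $u$. Assume (3) and*
$$S_T\to\infty,\qquad\eta_t\log t\to0,\qquad\sum_{t=1}^\infty(\eta_t-\eta_{t+1})S_t\,n(S_t)<\infty.\tag{8}$$
*Then $\|x_T-x^\circ\|\to0$ almost surely.*

**Corollary 6** *Let $\lambda_i\asymp i^{-\beta}$ with $\beta>1$, and let $\eta_t=\eta_1t^{-\theta}$ with $\eta_1\in(0,1]$ and $\theta\ge0$. Conditions (a)–(c) hold if and only if*
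$$\frac1{\beta+1}<\theta\le1.$$
*In this range, convergence is almost sure for noise as in Theorem 5. Moreover, independent samples with nondegenerate noise attain the order of (7).*

Two extreme cases illustrate condition (c).

**Example 1** If $C$ has finite rank $r$, then $n(S)=r/S$ for large $S$, and (c) is equivalent to (2).

**Example 2** If $\dim H=\infty$, then (c) holds for all $\rho_X$ exactly when $S_T\to\infty$ and $\sum_t\eta_t^2<\infty$. These conditions clearly suffice, and (c) forces $S_T\to\infty$. If $B_T\to\infty$, choose $T_k$ with $B_{T_k}\ge2^k$. For each $k$, spread mass $2^{-k}$ over a new group of eigenvalues smaller than $1/S_{T_k}$. Then $\Delta_{T_k}\ge1$.

## 3. Connections to Learning Theory

Let $K$ be a Mercer kernel on a compact metric space, with $K(u,u)\le1$. Taking $H=\mathcal H_K$ and $\psi_t=K(\cdot,u_t)$ turns (1) into
$$f_{t+1}=f_t+\eta_t\{y_t-f_t(u_t)\}K(\cdot,u_t).$$
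The $\lambda_i$ are the eigenvalues of the integral operator of $K$, and convergence in $H$ implies uniform convergence. For ergodic inputs, $\|C^{1/2}(x_T-x^\circ)\|^2$ is the excess generalization error. The inputs may be an orbit of a measure-preserving map, such as an irrational rotation, started from the invariant distribution.

For independent samples this algorithm was analyzed by Ying and Pontil (2008). Guo and Shi (2019) obtained rates in $\mathcal H_K$ for $\eta_t=\eta_1t^{-1/2}$ under regularity and capacity conditions. Lei, Shi and Guo (2018) gave separate necessary and sufficient conditions for convergence of the generalization error. Dereziński and Dong (2026) proved an $O(1/T)$ bound on the expected squared residual in the independent noise-free case.

Smale and Zhou (2009) treated varying sampling distributions for a regularized algorithm. Kwapień and Mycielski (2001) characterized noise-free convergence along deterministic sequences with a Toeplitz Gram matrix, which is a different notion of stationarity. Jeong et al. (2025) extended this to a constant relaxation parameter.

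Ergodic samples without mixing were considered, with step sizes of order $1/t$, by Györfi (1980) and by Walk and Zsidó (1989). Their arguments start from the convergence of averages along a path. In our setting that information is insufficient, even without noise.

**Example 3** Let $\{e_i\}$ be an orthonormal basis, $\eta_t=1$, $\xi_t=0$ and $x_1-x^*=e_2$. Take a typical independent sequence with $\mathbb P(\psi_t=e_i)=2^{-i}$, and cut it into stages of length $4^k$, $k\ge2$. In stage $k$, replace each $e_i$ with $i\ge k$ by $e_1$. Then replace the last $2^k$ vectors by
$$\cos(j\pi/2^{k+1})\,e_{k+1}-\sin(j\pi/2^{k+1})\,e_k,\qquad j=1,\dots,2^k.$$
The changes have density zero. Yet stage $k$ maps $e_k$ to $\cos^{2^k}(\pi/2^{k+1})e_{k+1}$, and the product of these factors is positive. Hence the iterates do not converge. Such slow rotations are familiar from divergent products of projections (Paszkiewicz, 2012).

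We use stationarity by running all time shifts of the algorithm together. Measuring their overlap by a weighted sum over pairs is reminiscent of the interaction functional of Glimm (1965), although no result from that theory is needed.

## 4. Convergence in Expectation

The two terms in (5) are orthogonal in mean square, and
$$\mathbb E\|Y_T\|^2\le\sigma^2V_T,\qquad V_T:=\sum_{s=1}^T\eta_s^2\,\mathbb E\|\zeta_{s,T}\|^2.\tag{9}$$
For nondegenerate noise we also have $\mathbb E\|Y_T\|^2\ge\sigma_0^2V_T$.

Given numbers $\phi_t\ge0$, define positive operators of finite rank by $R_1=0$ and
$$R_{t+1}=(I-\eta_tA_t)R_t(I-\eta_tA_t)+\phi_t\{I-(I-\eta_tA_t)^2\}.$$
Explicitly,
$$R_{T+1}=\sum_{s=1}^T\phi_s\eta_s(2-\eta_s\|\psi_s\|^2)\,\zeta_{s,T}\otimes\zeta_{s,T}.\tag{10}$$
Write $M_t=\mathbb E\operatorname{tr}R_t$. When $\phi\equiv1$, the recursion gives $R_{T+1}=G_T:=I-\Pi_1^T(\Pi_1^T)^*$. In particular,
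$$\sum_{s=1}^T\eta_s\,\zeta_{s,T}\otimes\zeta_{s,T}\preceq G_T\preceq I.\tag{11}$$

### 4.1 An Interaction Inequality

The operator $R_a$ is a function of $\psi_1,\dots,\psi_{a-1}$. For $k\ge a$, let $R_a^{[k]}$ be the same function of $\psi_{k-a+1},\dots,\psi_{k-1}$. It belongs to the copy of the algorithm that will use $\psi_k$ in its $a$th step. Define
$$\Phi(a,b)=\mathbb E\operatorname{tr}\big(R_a^{[k]}R_b^{[k]}\big).$$
By stationarity this does not depend on $k\ge\max\{a,b\}$. Since both operators are positive, $\Phi\ge0$.

The weight of a pair is
$$g_{ab}=g(\eta_a,\eta_b),\qquad g(u,v)=\frac{uv}{u+v-uv}=\sum_{j\ge0}u(1-u)^j\,v(1-v)^j.$$
On $(0,1]^2$, the kernel $g$ is positive semidefinite and increasing in each variable. Also $g(u,v)\le v$ and $\partial_ug=g^2/u^2$.

**Lemma 7** *For $1\le l\le r$ there is a random vector $w$ such that*
$$\mathbb ER_{r+1}-\mathbb ER_l=\mathbb E[w\otimes\psi_r+\psi_r\otimes w]\tag{12}$$
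*and*
$$\sum_{a,b=l}^rg_{ab}\{\Phi(a+1,b+1)-\Phi(a,b)\}+2\mathbb E\|w\|^2\le2\sum_{a,b=l}^rg_{ab}\,\phi_b\,(M_{a+1}-M_a).\tag{13}$$

**Proof** Write $\psi_r=\sqrt\alpha\,e$ with $\|e\|=1$ and $\alpha\in[0,1]$. For $l\le a\le r$ set
$$q_a=1-\alpha\eta_a,\qquad Z_a=\phi_aI-R_a^{[r]},\qquad Z_ae=c_ae+v_a,\quad v_a\perp e.$$
The increment $D_a=R_{a+1}^{[r+1]}-R_a^{[r]}$ equals
$$Z_a-(I-\eta_aA_r)Z_a(I-\eta_aA_r)=(1-q_a^2)c_a\,e\otimes e+(1-q_a)(v_a\otimes e+e\otimes v_a).$$
Expanding the product gives
$$\operatorname{tr}\big(R_{a+1}^{[r+1]}R_{b+1}^{[r+1]}\big)-\operatorname{tr}\big(R_a^{[r]}R_b^{[r]}\big)+J_{ab}=\phi_b\operatorname{tr}D_a+\phi_a\operatorname{tr}D_b,\tag{14}$$
where
$$J_{ab}=\operatorname{tr}(D_aZ_b+Z_aD_b-D_aD_b)=(1-q_aq_b)\big\{(1+q_aq_b)c_ac_b+2\langle v_a,v_b\rangle\big\}.$$
The weights have been chosen so that
$$g_{ab}(1-q_aq_b)=\alpha\eta_a\eta_b+\alpha(1-\alpha)\eta_a\eta_b\,g_{ab}.$$
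Both $(g_{ab})$ and the expression in braces are positive semidefinite matrices. By the Schur product theorem, the second term contributes a nonnegative amount to $\sum g_{ab}J_{ab}$. With $c'=\sum\eta_ac_a$, $c''=\sum\eta_aq_ac_a$ and $v=\sum\eta_av_a$, we therefore have
$$\sum_{a,b=l}^rg_{ab}J_{ab}\ge\alpha\big(c'^2+c''^2+2\|v\|^2\big)\ge2\|w\|^2,\qquad w:=\sqrt\alpha\Big(v+\frac{c'+c''}2\,e\Big).$$
Multiply (14) by $g_{ab}$, sum, and take expectations to obtain (13).

Finally, $\sum_aD_a=w\otimes\psi_r+\psi_r\otimes w$. Stationarity gives $\mathbb ED_a=\mathbb ER_{a+1}-\mathbb ER_a$, and (12) follows. ■

Summation by parts along diagonals rewrites the first sum in (13) as
$$\sum_{\substack{l<a,b\le r+1\\ \max\{a,b\}=r+1}}g_{a-1,b-1}\Phi(a,b)+\sum_{l<a,b\le r}(g_{a-1,b-1}-g_{ab})\Phi(a,b)-\sum_{\substack{l\le a,b\le r\\ \min\{a,b\}=l}}g_{ab}\Phi(a,b).\tag{15}$$
Call these the exit, interior and entrance sums of $[l,r]$. All three have nonnegative terms. For the interior sum, this follows from (3).

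Fix $T$ and put
$$L=\Big(\sum_{t\le T}\phi_t\eta_t\Big)\max_{t\le T+1}M_t.$$

**Lemma 8** *For $r\le T$, the exit and interior sums of $[1,r]$ are each at most $2L$. For every deterministic orthogonal projection $Q$ and every $t\le T+1$,*
$$\mathbb E\operatorname{tr}(QR_t)\le2\sqrt{L\operatorname{tr}(QC)}.\tag{16}$$

**Proof** Since $R_1=0$, the entrance sum vanishes. Abel summation gives
$$\sum_{a=1}^rg_{ab}(M_{a+1}-M_a)\le g_{1b}\max_{t\le T+1}M_t\le\eta_b\max_{t\le T+1}M_t.$$
Thus the right side of (13) is at most $2L$. This proves the first assertion and shows that $\mathbb E\|w\|^2\le L$. By (12), $\mathbb E\operatorname{tr}(QR_{r+1})=2\mathbb E\langle Q\psi_r,w\rangle$, and the Cauchy–Schwarz inequality gives (16). ■

### 4.2 Decay of Earlier Noise

Inequality (16) limits the mass of $R_t$ on the small eigenvalues of $C$. Mass on the finitely many large eigenvalues forces the copies to overlap, and Lemma 8 limits that too.

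**Proposition 9** *(i) For every $T$, we have $\mathbb E\operatorname{tr}G_T\le4S_Tn(S_T)$.*

*(ii) If $1\le m<T$ and $\phi_t=0$ for $t>m$, then*
$$M_{T+1}^2\le156\,\Big(\sum_{t\le m}\phi_t\eta_t\Big)\Big(\max_{t\le m+1}M_t\Big)\,n(S_T-S_m).$$

**Proof** For $S>0$, let $P$ be the spectral projection of $C$ for the eigenvalues exceeding $1/S$. Let $d$ be its rank and $Q=I-P$. Then $n(S)=d/S+\operatorname{tr}(QC)$.

For (i), take $\phi\equiv1$, $S=S_T$ and $M=\max_{t\le T+1}M_t$. By (11) and (16),
$$M\le d+2\sqrt{SM\operatorname{tr}(QC)}\le d+M/2+2S\operatorname{tr}(QC).$$
Hence $M\le4Sn(S)$.

For (ii), take $S=S_T-S_m$. The sequence $M_t$ is nonincreasing for $t\ge m+1$, so the assertion reads $M_{T+1}^2\le156Ln(S)$. Put $p=\min_{m<t\le T}\mathbb E\operatorname{tr}(PR_t)$. It suffices to prove
$$Sp^2\le152\,dL.\tag{17}$$
Indeed, (16) at a minimizing index then gives
$$M_{T+1}\le\sqrt{152\,dL/S}+2\sqrt{L\operatorname{tr}(QC)}\le\sqrt{156\,L\,n(S)}.$$

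We may assume $d\ge1$. For $0<u\le\eta_{m+1}$, consider the interval of indices
$$W_u=\{t:\ m<t\le T,\ u/2<\eta_t\le u\}.$$
For $a,b\in W_u$ we have $u/4\le g_{ab}\le u$. Applying $(\operatorname{tr}PX)^2\le d\operatorname{tr}X^2$ to $X=\sum_{a\in W_u}R_a^{[T]}$ and taking expectations yields
$$\sum_{a,b\in W_u}\Phi(a,b)\ge|W_u|^2p^2/d.\tag{18}$$

*The largest step sizes.* Let $u=\eta_{m+1}$ and $r\in W_u$. Every weight in the exit sum of $[1,r-1]$ is at least $u/4$. By Lemma 8, the terms of (18) with $\max\{a,b\}=r$ total at most $8L/u$. Summing over $r$ gives
$$p^2\sum_{t\in W_u}\eta_t\le p^2u|W_u|\le8dL.\tag{19}$$

*The remaining step sizes.* Let $u<\eta_{m+1}$, and suppose that $W_u$ is nonempty with first element $l=l(u)$. For $r\in W_u$ with $r>l$, apply (13) to $[l,r-1]$. Its right side is zero, so the exit sum is at most the entrance sum. Consequently,
$$\sum_{\substack{a,b\in W_u\\ \max\{a,b\}=r}}\Phi(a,b)\le8\sum_{b=l}^{r-1}\Phi(l,b)+2\Phi(l,r)\le8\sum_{b\in W_u}\Phi(l,b).$$
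The final bound also holds for $r=l$. Summing over $r$ and using (18), we get
$$|W_u|\,p^2\le8d\sum_{b\in W_u}\Phi(l(u),b).\tag{20}$$

Now integrate over $u\in(0,\eta_{m+1})$. A term $\Phi(a,b)$ occurs on the right only when $\eta_a\le u<\eta_{a-1}$ and $u<2\eta_b$. For such $u$ we have $g(u,\eta_b)\ge u/3$, so $\partial_ug(u,\eta_b)\ge1/9$. The set of these $u$ therefore has measure at most
$$9\{g(\eta_{a-1},\eta_b)-g(\eta_a,\eta_b)\}\le9(g_{a-1,b-1}-g_{ab}).$$
Thus the integral of the right side of (20) is at most $72d$ times the interior sum of $[1,T]$, and hence at most $144dL$.

On the left, each $t\in(m,T]$ with $\eta_t\le\eta_{m+1}/2$ lies in $W_u$ for all $u\in[\eta_t,2\eta_t)$. It contributes $\eta_tp^2$ to the integral. Adding (19) proves (17). ■

### 4.3 Initial Error

**Lemma 10** *If $S_T\to\infty$, then $\zeta_{s,T}\to0$ almost surely for each $s$, and $\Pi_1^T(x_1-x^\circ)\to0$ almost surely and in mean square.*

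**Proof** Apply Proposition 9(ii) with $m=s$ and $\phi$ the indicator of $\{s\}$. By (10), $\mathbb E\|\zeta_{s,T}\|^2\to0$. The norms are nonincreasing in $T$, so they tend to zero almost surely. For each $j$, telescoping gives
$$\Pi_1^T\psi_j=\zeta_{j,T}-\sum_{s=1}^j\eta_s\langle\psi_s,\psi_j\rangle\zeta_{s,T}\longrightarrow0.$$
The contractions $\Pi_1^T$ therefore tend to zero on the closed span of the $\psi_j$, which contains $x_1-x^\circ$. Since $\|x_1-x^\circ\|\le\|x_1-x^*\|$, bounded convergence completes the proof. ■

### 4.4 Sample Error and the Characterization

**Proof of (6)** Take $\phi_t=\eta_t$ and write $U_T=M_{T+1}$, so that $V_T\le U_T$ by (10). Let $U_T^*$ and $\Delta_T^*$ denote the maxima over $t\le T$. Let $m\ge0$ be the largest index with $S_m\le S_T/2$.

We have $\eta_{m+1}\le B_{m+1}/S_{m+1}\le2B_T/S_T$. By Proposition 9(i), the terms of (10) with $s>m$ contribute to $U_T$ at most
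$$\eta_{m+1}\,\mathbb E\operatorname{tr}G_T\le8\Delta_T.\tag{21}$$
To the terms with $s\le m$, if any, apply Proposition 9(ii) and $n(S_T-S_m)\le2n(S_T)$. This gives
$$U_T\le\sqrt{312\,\Delta_TU_T^*}+8\Delta_T.$$
Taking maxima yields $U_T^*\le U_T^*/2+164\Delta_T^*$, so $U_T^*\le328\Delta_T^*$. Substituting back gives $U_T\le328\sqrt{\Delta_T\Delta_T^*}$, and (9) finishes the proof. ■

**Proof of Theorem 3** *Sufficiency.* Condition (c) forces $S_T\to\infty$, because $\Delta_T\ge\eta_1^2n(S_T)$. Hence (a) follows from (5), (6) and Lemma 10. Clearly (a) implies (b).

*Necessity.* Under (b), $V_T\to0$. Independence and Jensen's inequality, conditionally on $\psi_s$, give
$$\mathbb E\|\zeta_{s,T}\|^2\ge\sum_i\lambda_i\prod_{j=s+1}^T(1-\eta_j\lambda_i)^2.$$
The term $s=T$ of $V_T$ shows that $\eta_T\to0$. Choose $t_0$ with $\eta_{t_0}\le1/2$. Since $(1-z)^2\ge e^{-4z}$ on $[0,1/2]$,
$$V_T\ge\sum_{s=t_0}^T\eta_s^2\sum_i\lambda_ie^{-4\lambda_i(S_T-S_s)}.\tag{22}$$
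The term $s=t_0$ shows that $S_T\to\infty$.

For large $N$, let $m$ be the largest index with $S_m\le3S_N/4$. Then $m\ge t_0$ and $S_m\ge S_N/2$. Comparing sums with integrals in (22), we obtain
$$\sum_{T=t_0}^{N-1}\eta_{T+1}V_T\ge\sum_{s=t_0}^m\eta_s^2\sum_i\frac{1-e^{-4\lambda_i(S_N-S_s)}}4\ge\frac{S_Nn(S_N)}8\sum_{s=t_0}^m\eta_s^2.$$
The last sum is at least $c_0B_m$, where $c_0=\eta_{t_0}^2/B_{t_0}$. Since $B_t/S_t$ is nonincreasing, $B_m\ge B_N/2$. Therefore
$$\Delta_N\le\frac{16}{c_0S_N}\sum_{T=t_0}^{N-1}\eta_{T+1}V_T\longrightarrow0.$$

*The seminorm $\|C^{1/2}\cdot\|$.* By (11) and $\operatorname{tr}C\le1$, for each fixed $a\le T$,
$$\mathbb E\|C^{1/2}Y_T\|^2\le\sigma^2\Big(\eta_a+\sum_{s<a}\eta_s^2\,\mathbb E\|\zeta_{s,T}\|^2\Big).$$
Under (2), let $T\to\infty$ using Lemma 10, and then let $a\to\infty$. This proves sufficiency.

Conversely, for independent vectors and nondegenerate noise, Jensen's inequality gives
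$$\mathbb E\|C^{1/2}Y_T\|^2\ge\sigma_0^2\lambda_1^2\sum_{s\le T}\eta_s^2\prod_{j=s+1}^T(1-\eta_j\lambda_1)^2.$$
The terms $s=T$ and $s=t_0$ force (2) as before. ■

## 5. Rates for Log-Convex Step Sizes

The sharper bound (7) comes from comparing two copies started one step apart. The energy computation is a variant of the one behind the $H^\infty$ bound of Hassibi, Sayed and Kailath (1996). Set
$$\gamma_s=\frac{\eta_s}{1-\eta_s/2},\qquad k(s,T)=(1-\eta_s/2)^2\,\mathbb E\|\zeta_{s,T}\|^2.$$

**Lemma 11** *For $a\le T$,*
$$\sum_{s=a}^T(\gamma_s-\gamma_{s+1})\{k(s,T)-k(s+1,T+1)\}\le0.$$

**Proof** For $h\in H$, let $h_s=(\Pi_{s+1}^T)^*h$ and $\mu_s=(1-\eta_s/2)\langle h_s,\psi_s\rangle$. Then $h_{s-1}=h_s-\gamma_s\mu_s\psi_s$. Define $\tilde h_s$ and $\tilde\mu_s$ in the same way, with each $\eta_j$ replaced by $\eta_{j+1}$. Using $\|\psi_s\|\le1$ and $\langle h_s,\psi_s\rangle=(1+\gamma_s/2)\mu_s$, we find
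$$\begin{aligned}\|h_{s-1}-\tilde h_{s-1}\|^2-\|h_s-\tilde h_s\|^2&\le-2(\mu_s-\tilde\mu_s)(\gamma_s\mu_s-\gamma_{s+1}\tilde\mu_s)\\&=-(\gamma_s-\gamma_{s+1})(\mu_s^2-\tilde\mu_s^2)-(\gamma_s+\gamma_{s+1})(\mu_s-\tilde\mu_s)^2.\end{aligned}$$
Since $h_T=\tilde h_T$, summing gives $\sum_{s=a}^T(\gamma_s-\gamma_{s+1})(\mu_s^2-\tilde\mu_s^2)\le0$. Now sum over $h$ in an orthonormal basis and take expectations. The terms $\mu_s^2$ give $k(s,T)$. By stationarity, the terms $\tilde\mu_s^2$ give $k(s+1,T+1)$. ■

**Lemma 12** *If the step sizes are log-convex, then $\mathbb E\|\zeta_{a,N}\|^2\le32\,n(S_N-S_a)$ for $a<N$.*

**Proof** The sequence $\gamma_s=\sum_{j\ge0}2^{-j}\eta_s^{j+1}$ is log-convex, being a sum of log-convex sequences. For $a\le s<N$ define
$$\Gamma_s=\sum_{j=s+1}^N\gamma_j,\qquad u_s=\frac{\Gamma_s}{\gamma_{s+1}},\qquad\omega_s=\gamma_{s+1}\max_{a\le b\le s}u_b.$$
Then $\omega_a=\Gamma_a$ and $\omega_s\le(N-a)\gamma_{s+1}$.

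We claim that $\omega_{s-1}-\omega_s\le\gamma_s$ for $a<s<N$. If the maximum defining $\omega_{s-1}$ is attained at $s-1$, then $\omega_{s-1}-\omega_s\le\Gamma_{s-1}-\Gamma_s=\gamma_s$. Otherwise it is attained at some $b\le s-2$, and
$$u_b=1+\frac{\gamma_{b+2}}{\gamma_{b+1}}u_{b+1}\le1+\frac{\gamma_{s+1}}{\gamma_s}u_b.$$
Thus $\omega_{s-1}-\omega_s\le u_b(\gamma_s-\gamma_{s+1})\le\gamma_s$, as claimed.

By log-convexity, $\omega_s/(\gamma_s-\gamma_{s+1})$ is nondecreasing as long as its denominator is positive. Once the denominator vanishes, the step sizes stay constant and $k(s,T)=k(s+1,T+1)$. A nonnegative combination of the inequalities in Lemma 11 therefore gives
$$\sum_{s=a}^T\omega_s\{k(s,T)-k(s+1,T+1)\}\le0,\qquad a\le T<N.$$
Summing over $T$ and using the bounds on $\omega$, we obtain
$$\Gamma_a\sum_{T=a}^{N-1}k(a,T)\le\sum_{T=a+1}^{N-1}\sum_{s=a+1}^T\gamma_sk(s,T)+(N-a)\sum_{s=a+1}^N\gamma_sk(s,N).$$

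Put $S=S_N-S_a\le\Gamma_a$. Each sum over $s$ is at most $4Sn(S)$, by (11) and Proposition 9(i) for the sequences shifted by $a$. Since $k(a,T)\ge k(a,N)$, it follows that $k(a,N)\le8n(S)$. Finally, $(1-\eta_a/2)^2\ge1/4$. ■

**Proof of (7)** Choose $m$ as in the proof of (6). By Lemma 12, the terms of $V_T$ with $s\le m$ total at most $64\Delta_T$. By (21), the others total at most $8\Delta_T$. This completes the proof of Theorem 4. ■

## 6. Almost Sure Convergence

We group the indices by the size of the step. A supermartingale controls the error at the ends of the groups, and concentration controls it inside them.

**Proof of Theorem 5** By Lemma 10 it suffices to show that $Y_T\to0$. Let $T(u)=\#\{t:\eta_t>u\}$, $T_j=T(2^{-j})$ and $I_j=(T_{j-1},T_j]$. Put $\tau_j=\operatorname{tr}G_{T_j}$, with $G_0=0$, and read $Sn(S)$ as zero at $S=0$. Proposition 9(i) and (8) give
$$\sum_{j\ge1}2^{-j}\,\mathbb E\tau_j\le8\int_0^1S_{T(u)}\,n(S_{T(u)})\,du=8\sum_t(\eta_t-\eta_{t+1})S_tn(S_t)<\infty.\tag{23}$$

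For $T\in I_j$, let $Y_T'$ be the part of $Y_T$ with $s\in I_j$, and set
$$\Lambda_T=\sum_{s\in I_j,\ s\le T}\eta_s^2\,\zeta_{s,T}\otimes\zeta_{s,T}.$$
Since $\Pi_1^T-I$ has finite rank, $\operatorname{tr}G_T=\operatorname{tr}(I-(\Pi_1^T)^*\Pi_1^T)$, which is nondecreasing in $T$. Thus (11) yields
$$\|\Lambda_T\|\le2^{1-j},\qquad\operatorname{tr}\Lambda_T\le2^{1-j}\tau_j.\tag{24}$$
Also $\|Y_T\|\le\|Y_{T_{j-1}}\|+\|Y_T'\|$. We treat these two terms in turn.

*Ends of groups.* Fix $J$. For $j\ge J$, let $X_j$ be the part of $Y_{T_j}$ with $s>T_J$. It is the image of $X_{j-1}$ under a contraction determined by $\Psi$, plus a conditionally centered term. By (24),
$$\|X_j\|^2+\sigma^2\sum_{i>j}2^{1-i}\tau_i$$
is a nonnegative supermartingale for the filtration generated by $\Psi$ and $\xi_1,\dots,\xi_{T_j}$. Hence
$$\mathbb P\Big(\sup_{j\ge J}\|X_j\|>\varepsilon\Big)\le\frac{\sigma^2}{\varepsilon^2}\sum_{i>J}2^{1-i}\,\mathbb E\tau_i.$$
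The finitely many terms with $s\le T_J$ tend to zero by Lemma 10. Letting $J\to\infty$ and using (23) proves that $Y_{T_j}\to0$ almost surely.

*Inside groups.* We use Gaussian linearization, as in Hsu, Kakade and Zhang (2012). Condition on $\Psi$, and let $z$ be an independent standard Gaussian vector in the range of $\Lambda_T$. With $\kappa=2^j/(8\sigma^2)$,
$$\mathbb E\big[e^{\kappa\|Y_T'\|^2}\big|\Psi\big]=\mathbb E\big[e^{\sqrt{2\kappa}\langle z,Y_T'\rangle}\big|\Psi\big]\le\det(I-2\kappa\sigma^2\Lambda_T)^{-1/2}\le e^{2\kappa\sigma^2\operatorname{tr}\Lambda_T},$$
because $2\kappa\sigma^2\|\Lambda_T\|\le1/2$. For nonempty $I_j$, it follows that
$$\mathbb P\Big(\max_{T\in I_j}\|Y_T'\|^2>4\sigma^22^{-j}\tau_j+\varepsilon\Big)\le T_j\exp\{-2^j\varepsilon/(8\sigma^2)\}.$$
For these $j$ we have $2^{-j}\log T_j\le\eta_{T_j}\log T_j\to0$, so the probabilities are summable. Moreover, $2^{-j}\tau_j\to0$ almost surely by (23). The Borel–Cantelli Lemma gives $Y_T'\to0$. ■

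**Proof of Corollary 6** Here $n(S)\asymp S^{1/\beta-1}$ for large $S$. If $\theta<1/2$, then $\Delta_T\asymp T^{(1-\theta)/\beta-\theta}$. If $1/2\le\theta\le1$, then $\Delta_T\to0$. If $\theta>1$, then $S_T$ is bounded and (c) fails. This gives the stated range.

In that range the terms of the series in (8) have order $t^{-\theta-1}S_t^{1/\beta}$ and are summable, so Theorem 5 applies. Finally, keeping only the eigenvalues $\lambda_i\le1/S_T$ in (22) gives $V_T\ge c\Delta_T$ for independent samples, with $c>0$ and $T$ large. ■

## 7. Discussion

The theorem of Lin and Zhou (2015) allows nonmonotone step sizes and a nonlinear regression function. Neither can be allowed without restriction in Theorem 3.

**Example 4** Let $\psi_t$ alternate between two orthonormal vectors, with a uniformly random phase. Take $\eta_t=1/t$ for even $t$ and $\eta_t=1/(2t^2)$ for odd $t$. Then $\Delta_T\to0$. However, one coordinate receives only summable steps, so a nonzero initial error in that coordinate persists.

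**Example 5** Fix any step sizes satisfying (3) and $S_T\to\infty$. Let $i_t$ be independent with $\mathbb P(i_t=i)=2^{-i}$. Independently for each $i$, let $\{s_t(i)\}_t$ be a stationary symmetric Markov chain on $\{-1,1\}$ with flip probability $\varepsilon_i\in(0,1/2]$. Set
$$\psi_t=s_t(i_t)e_{i_t},\qquad y_t=1,\qquad x_1=0.$$
The sample is stationary and ergodic, and the unique best linear predictor is zero. As long as the $i$th sign has not changed,
$$|\langle x_{T+1},e_i\rangle|=1-\prod_{t\le T:\ i_t=i}(1-\eta_t).$$
Choose $N_i\ge i$ so that this product has mean at most $2^{-i}$ at $T=N_i$, and put $\varepsilon_i=2^{-i}/N_i$. Then $|\langle x_{N_i+1},e_i\rangle|\ge1/2$ with probability at least $1-3\cdot2^{-i}$. By the Borel–Cantelli Lemma, the iterates almost surely have no limit in norm.

Thus noise and nonlinearity, which can be treated together for independent samples, behave differently under dependence in infinite dimension.

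Several questions are left open. Theorem 4 gives rates only for the sample error. The initial error has no rate uniform over stationary sequences, since a sequence may repeat one vector for an arbitrarily long time. We do not know whether (7) holds, with some constant, for all nonincreasing step sizes, and we do not claim that (8) is necessary. Finally, Definition 2 excludes autoregressive models, in which the noise affects later inputs.
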